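\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Nonlinear Filter Covariances for Parabolic SPDEs:\\ Trace-Norm Bandedness, Lengthscale, and Localization}
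\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical theory for covariance localization assumes that the target covariance is sparse or banded. This paper derives such structure for the exact nonlinear filter. We consider semilinear parabolic stochastic PDEs on a $d$-dimensional torus, observed continuously in time in white noise. The drift and the observation map are Lipschitz with range of order $\lambda$, the additive model noise has range of order $\lambda$ and forces the low frequencies, and the mean energy is bounded. We prove that tapering at radius $\ell$ changes the conditional covariance between the state and the observed field by $O((\lambda/\ell+1/T)^{1/2})$ in expected trace norm, on average over any time window of length $T$. The same holds for the covariance of the observed field. The filter need not be Gaussian, and we assume no weak coupling, mixing, or observability. For the cross-covariance, the exponent $1/2$ is optimal. Under partial observation the statement can fail for the full state covariance and, if $d\ge3$, in operator norm. Under further moment bounds, a tapered estimator built from order $\varepsilon^{-(3d+2)}$ independent draws from the filter has time-averaged trace-norm error $O(\varepsilon)$ for all small $\lambda$. For a fully observed state, the sample covariance needs at least order $\lambda^{-d}$ draws.
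\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks why the covariances that arise in data assimilation can be localized. Ensemble Kalman filters discard sample correlations between distant locations \cite{GC,HM}, and covariance estimation theory explains the benefit of doing so when the true covariance is sparse or banded \cite{BL,FB}. Al-Ghattas, Chen, Sanz-Alonso, and Waniorek \cite{ACSW} carried this explanation to function space: for a Gaussian field with a sparse covariance and lengthscale $\lambda$, thresholding reduces the required sample size from $\lambda^{-d}$ to $\log(\lambda^{-d})$. Minimax and adaptive versions followed \cite{ACSW2,AS}. In these works the structure of the covariance is a hypothesis. In a filter, however, the covariance is produced by a long history of nonlinear dynamics and conditioning. Both can create long-range dependence \cite{RvH2}, so the hypothesis is far from automatic.

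Our first contribution is to prove a form of this hypothesis. We study parabolic stochastic PDEs with local drift, local continuous-time observations, model noise on the low frequencies, and bounded mean energy. An ensemble Kalman filter localizes two covariances: that between the state and the observed field, and that of the observed field. We show that, under the exact filtering distribution, both are approximately banded in trace norm on average over time. Earlier results on spatial decay concern linear Gaussian models that are translation invariant \cite{BPD} or weakly coupled \cite{CSW}, nonlinear lattice models that are weakly coupled \cite{RvH1}, or dynamics without conditioning \cite{CMT}. The analysis of the local ensemble Kalman filter in \cite{Tong} assumes that a localized structure persists. Our conclusion is in a weaker norm than these, but it needs no smallness condition. The nonlinearity may be arbitrarily strong, the model noise arbitrarily weak, and the observations partial and nonlinear.

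Our second contribution is to determine how much structure such filters have. The error caused by tapering at radius $\ell$ decays as $(\lambda/\ell)^{1/2}$. We construct models whose cross-covariance admits no banded approximation that beats this rate by more than a logarithmic factor. We also show that, under partial observation, the full state covariance need not be approximately banded. In dimension $d\ge3$, the cross-covariance need not be approximately banded in operator norm, nor $L^q$-sparse on the scale considered in \cite{ACSW}.

Our third contribution is a guarantee for localization with no structural assumption on the covariance. As in \cite{ACSW}, we idealize the ensemble as an independent sample, but we draw it from the non-Gaussian filtering distribution. Under additional moment bounds, an ensemble whose size does not depend on $\lambda$ suffices to estimate the covariance in time-averaged trace norm and to approximate a mean-field ensemble Kalman update of the observed field.

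Section \ref{sec:main} presents the three main theorems, and Sections \ref{sec:banded}--\ref{sec:appl} prove them in order. Section \ref{sec:concl} discusses their limitations. Moment bounds for concrete models are verified in Appendix \ref{app:A}.

\paragraph{Notation}
We write $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of an operator. The trace and Hilbert--Schmidt norms are $\|\cdot\|_{\Tr}$ and $\|\cdot\|_{\mathrm{HS}}$. Bounded functions are identified with multiplication operators. The closed $\rho$-neighborhood of a set $S$ is $S^{+\rho}$. The law of $X$ is $P_X$, relative entropy is $\KL$, and $\widehat g(\xi)=\int g(z)e^{-i\xi\cdot z}dz$. Averages over a time window are denoted by
\[
\E_{s,T}\,X_t:=\frac1T\int_s^{s+T}\E X_t\,dt .
\]
The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on $d$, the numbers of components of the fields, the taper, and the constants $\Lambda,\gamma,M$ of Assumption \ref{ass:main}. It never depends on $\lambda,\ell,s,T$, or the ensemble size. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

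\section{Main Results}\label{sec:main}

Subsection \ref{ssec:banded} introduces the filtering problem and states the bandedness result, Theorem \ref{thm:banded}. Subsection \ref{ssec:opt} establishes its optimality in Theorem \ref{thm:opt}. Subsection \ref{ssec:appl} derives the statistical consequences in Theorem \ref{thm:est}.

\subsection{Bandedness of Filter Covariances}\label{ssec:banded}

Let $D=\R^d/\mathbb Z^d$ and $0<\lambda\le1/2$. The state $u_t:D\to\R^m$ and the observations $Y_t$ satisfy
\begin{align}
du_t&=\big(\lambda^2\Delta u_t+f_t(u_t)+r_t\big)\,dt+G\,dW_t,\label{eq:state}\\
dY_t&=h_t(u_t)\,dt+\lambda^{d/2}\,dB_t.\label{eq:obs}
\end{align}
Here $(W,B)$ is a cylindrical Wiener process on $L^2(D;\R^m)\times L^2(D;\R^{m'})$ for a filtration $(\mathcal F_t)$. The operator $G$ is convolution with $\lambda^{-d/2}g(\cdot/\lambda)$ for a scalar function $g$. With these scalings, the model noise has pointwise variance of order one, and each cell of side $\lambda$ is observed with noise of order one per unit time. We take $u$ to be an adapted weak solution with continuous paths in $L^2$. The residual $r$ is any progressively measurable process with $\E\int_0^T\|r_t\|^2dt<\infty$ for all $T$. The main case is $r=0$.

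Put $\|v\|^2_{H^1_\lambda(S)}:=\int_S(|v|^2+\lambda^2|\nabla v|^2)$. A measurable family of maps $\Phi_t:H^1\to L^2$ is called \emph{$\Lambda$-local} if, for all $t,v,v'$ and all Borel sets $S\subset D$,
\begin{equation}\label{eq:local}
\|\Phi_t(0)\|\le\Lambda,\qquad \|\Phi_t(v)-\Phi_t(v')\|_{L^2(S)}\le\Lambda\,\|v-v'\|_{H^1_\lambda(S^{+\Lambda\lambda})}.
\end{equation}

\begin{assumption}\label{ass:main}
There are constants $\Lambda,M\ge1$ and $\gamma\in(0,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\item The drift $f$ and the observation map $h$ are $\Lambda$-local.
\item The function $g\in C^1(\R^d)$ is supported in the unit ball, $|g|+|\nabla g|\le\Lambda$, and $|\widehat g(\xi)|\ge\gamma$ for $|\xi|\le16\Lambda$.
\item $\sup_{t\ge0}\E\|u_t\|^2_{H^1_\lambda(D)}\le M^2$. \qed
\end{enumerate}
\end{assumption}

Condition (i) allows Lipschitz functions of $u(x)$, $\lambda\nabla u(x)$, and local averages of $u$, with coefficients that vary in space and time. The map $h$ may describe an array of sensors, and it may ignore entire components or regions. The observation noise level is absorbed into $h$. Condition (ii) says that the noise reaches every frequency that the drift could destabilize. If $\widehat g$ has no zeros, then it holds for all large $\Lambda$ with some $\gamma>0$. An example is any nonzero multiple of a $C^2$ Wendland function, for which $|\widehat g(\xi)|\asymp(1+|\xi|)^{-\beta}$ with $\beta>d$ \cite{Wend}. Condition (iii) holds, for instance, if $r=0$, $u_0=0$, and $f_t(v)+v$ is bounded in $L^2$; see Lemma \ref{lem:H1}.

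Let $\YY_t$ be generated by $(Y_{t'})_{t'\le t}$ and by any initial data, modeled as an $\mathcal F_0$-measurable variable in a Polish space. The \emph{filter} is the law of $u_t$ given $\YY_t$. For a $\Lambda$-local family $\Phi$, define the random trace-class operator
\[
\CC^\Phi_t:=\mathrm{Cov}\big(\Phi_t(u_t),h_t(u_t)\mid\YY_t\big)
=\E\Big[\Phi_t(u_t)\otimes\big(h_t(u_t)-\E[h_t(u_t)\mid\YY_t]\big)\,\Big|\,\YY_t\Big].
\]
We write $\CC_t^{uh}$ when $\Phi$ is the identity and $\CC_t^{hh}$ when $\Phi=h$. We also put $\CC_t^{uu}:=\mathrm{Cov}(u_t,u_t\mid\YY_t)$. The three operators coincide if the state is fully observed, meaning $h_t(v)=v$. In general, $\lambda^{-d}\CC_t^{uh}$ is the gain that multiplies the innovation in the equation for the exact filter mean.

Fix a \emph{taper}: a real positive definite function $\tau\in C^2(\R^d)$, supported in the unit ball, with $\tau(0)=1$. For $d\le3$ one may use the Gaspari--Cohn function \cite{GC}. If $\CC$ has kernel $k(x,x')$, then $\tau_\ell\circ\CC$ denotes the operator with kernel $\tau((x-x')/\ell)\,k(x,x')$.

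\begin{theorem}\label{thm:banded}
Let Assumption \ref{ass:main} hold and let $\Phi$ be $\Lambda$-local. Then, for all $s\ge0$, $T>0$, and $\lambda\le\ell\le1/2$,
\begin{equation}\label{eq:banded}
\E_{s,T}\big\|\CC^\Phi_t-\tau_\ell\circ\CC^\Phi_t\big\|_{\Tr}\le C\Big(\frac{\Lambda M}{\gamma}\Big)^{C}\Big(\frac\lambda\ell+\frac1T+\E_{s,T}\|r_t\|^2\Big)^{1/2},
\end{equation}
where $C$ depends only on $d$, the numbers of components, and $\tau$.
\end{theorem}

Thus, when $r=0$, a localization radius equal to a fixed multiple of $\lambda$ achieves any prescribed accuracy over long windows. The multiple does not depend on the number $\lambda^{-d}$ of cells or on how long the filter has run. For a fully observed state, Theorem \ref{thm:est}\,(b) and its proof give $\E\,\Tr(\CC_t^{uu})\asymp1$ for $t\ge1$, so \eqref{eq:banded} is also a relative error bound. The initial law may have arbitrary correlations, and the term $1/T$ accounts for them. If the filter is stationary in time, we can let $T\to\infty$ and obtain the bound at every fixed time.

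The residual in \eqref{eq:banded} lets us treat drifts that are neither Lipschitz nor of finite range.

\begin{corollary}\label{cor:poly}
Let $r=0$ and $f_t(v)=\mathsf P(v,\lambda\nabla v,\mathsf k_\lambda*v)$, where $\mathsf P$ is a polynomial, $\mathsf k_\lambda=\lambda^{-d}\mathsf k(\cdot/\lambda)$, and $\int|\mathsf k(z)|(1+|z|)^pdz<\infty$ for all $p$. Let $h$ and $\Phi$ be $\Lambda$-local. Let $g\in C^1$ be supported in the unit ball, with $|\widehat g(\xi)|\ge c(1+|\xi|)^{-\beta}$ for some $c,\beta>0$. Suppose that
\begin{equation}\label{eq:allmoments}
\sup_{\lambda,t}\,\E\int_D\big(|u_t|^p+|\lambda\nabla u_t|^p\big)<\infty\qquad\text{for all }p\ge1.
\end{equation}
Then, for every $\alpha\in(0,1/2)$, the left side of \eqref{eq:banded} is at most $C_\alpha(\lambda/\ell+1/T)^\alpha$, with $C_\alpha$ independent of $\lambda,\ell,s,T$.
\end{corollary}

Lemma \ref{lem:examples} verifies \eqref{eq:allmoments} for the Allen--Cahn equation and for a damped quasi-geostrophic equation, at any strength of the nonlinearity.

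\begin{remark}
The proof cuts the domain along a surface and simulates the state on each side using only the noise on that side. A feedback control, hidden in the noise, keeps each simulation close to the true state. After an initial transient, its cost is proportional to the energy near the surface. This cost bounds what one side can reveal about the observed field on the other.

Hiding a low-frequency control in the noise is the asymptotic coupling method from the ergodic theory of SPDEs \cite{Hairer,GMR}, and the control is a form of nudging \cite{AOT}. The link between entropy and causal estimation goes back to \cite{Duncan,KZZ}. Entropy arguments were used in \cite{RvH2} to prove stability of translation-invariant lattice filters. Bounds on information by surface area appear in statistical physics \cite{WVHC} and in static inference on amenable graphs \cite{EM}. Trace norms of commutators are used to measure concentration near the diagonal in \cite{BPS}. What is new here is the use of a coupling to decouple regions of space, and the passage from its cost to the conditional covariance operator. \qed
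\end{remark}

\subsection{Optimality of the Bandedness Bound}\label{ssec:opt}

Let $\mathcal B_\ell$ be the set of bounded operators $K$ such that $\langle\psi,K\psi'\rangle=0$ whenever the supports of $\psi$ and $\psi'$ are more than $\ell$ apart. It contains every operator $\tau_\ell\circ\CC$. Let $\dist_{\Tr}$ denote distance in trace norm.

\begin{theorem}\label{thm:opt}
There are positive constants $\Lambda,\gamma,M,R_0,c$, depending only on $d$, for which the following holds.
\begin{enumerate}[label=(\alph*)]
\item Let $R:=\ell/\lambda\ge R_0$ and $\ell\le1/6$. There is a two-component model with $r=0$ that satisfies Assumption \ref{ass:main} and such that, for all $s\ge0$ and $T\ge14R$,
\[
\E_{s,T}\,\dist_{\Tr}(\CC_t^{uh},\mathcal B_\ell)\ge\frac{c}{\sqrt{R\log R}},\qquad
\E_{s,T}\,\dist_{\Tr}(\CC_t^{uu},\mathcal B_\ell)\ge c .
\]
\item Let $d\ge3$. For each $\lambda$ there is a scalar linear Gaussian model with $r=0$ that satisfies Assumption \ref{ass:main} and in which $\CC_t^{uh}$ converges in operator norm, as $t\to\infty$, to an operator $\CC_\infty\ne0$ with kernel $k_\infty$. For $\lambda\le\ell\le c$,
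\[
\inf_{K\in\mathcal B_\ell}\|\CC_\infty-K\|\ge\tfrac12\|\CC_\infty\|.
\]
Moreover, $\lambda^{-d}\sup_x\int_D|k_\infty(x,x')|^qdx'\to\infty$ as $\lambda\to0$, for every $q\in(0,1]$.
\end{enumerate}
\end{theorem}

Part (a) shows that the exponent $1/2$ in \eqref{eq:banded} cannot be improved uniformly over the model class, by any taper or any other banded approximation. It also shows that $h$ cannot in general be replaced by the state in the second argument of the covariance. Part (b) explains our choice of norm. In the small lengthscale regime of \cite{ACSW}, the sparsity level $\sup_x\int|k(x,x')|^qdx'$ has order $\lambda^d$. The gain of a filter need not have this property, even for the heat equation.

\subsection{Application in Covariance Estimation and Ensemble Kalman Updates}\label{ssec:appl}

At time $t$, let $u^{(0)},u^{(1)},\dots,u^{(N)}$, with $N\ge2$, be draws from the filter that are independent of each other and of $u_t$ given $\YY_t$. Let $\widehat\CC_t^\Phi$ be the unbiased sample cross-covariance of the pairs $(\Phi_t(u^{(n)}),h_t(u^{(n)}))$, $1\le n\le N$.

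We also consider an ensemble Kalman update of the observed field. Let $y=h_t(u_t)+\lambda^{d/2}\eta$ be a new observation, where $\eta$ and $\eta_0$ are fresh independent spatial white noises. For a positive semi-definite trace-class operator $\CC$, set
\[
\KK(\CC):=\CC(\CC+\lambda^dI)^{-1},\qquad
\upsilon(\CC):=h_t(u^{(0)})+\KK(\CC)\big(y-h_t(u^{(0)})-\lambda^{d/2}\eta_0\big).
\]
The gain is Hilbert--Schmidt, so it acts on white noise. The mean-field update is $\upsilon(\CC_t^{hh})$, and the localized update is $\upsilon(\tau_\ell\circ\widehat\CC_t^{hh})$. As in \cite{ACSW}, the updated member is left out of the covariance estimate.

\begin{theorem}\label{thm:est}
Let Assumption \ref{ass:main} hold with $r=0$, and let $\lambda\le\ell\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Phi$ be $\Lambda$-local. Suppose that, for all $t$, $\E\|\Phi_t(u_t)\|_{H^1_\lambda(D)}^2\le M^2$ and $\E\int_D(|\Phi_t(u_t)|^4+|h_t(u_t)|^4)\le M^4$. Then
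\begin{equation}\label{eq:est}
\E_{s,T}\big\|\tau_\ell\circ\widehat\CC_t^\Phi-\CC_t^\Phi\big\|_{\Tr}\lesssim\Big(\frac\lambda\ell+\frac1T\Big)^{1/2}+\Big(\frac{(\ell/\lambda)^d}{N}\Big)^{1/(d+2)} .
\end{equation}
\item Suppose that the state is fully observed. There is $c>0$, depending only on $d,m,\Lambda,\gamma,M$, such that $\E\|\widehat\CC_t^{hh}-\CC_t^{hh}\|_{\Tr}\ge c$ for all $t\ge1$ and $2\le N\le c\lambda^{-d}$.
\item If the hypotheses of (a) hold with $\Phi=h$, then $\E_{s,T}\|\upsilon(\tau_\ell\circ\widehat\CC_t^{hh})-\upsilon(\CC_t^{hh})\|^2$ also satisfies the bound \eqref{eq:est}.
\end{enumerate}
\end{theorem}

Given $\varepsilon\in(0,1)$, take $\ell=\lambda\varepsilon^{-2}$, $T\ge\varepsilon^{-2}$, and $N\ge\varepsilon^{-(3d+2)}$. The error in \eqref{eq:est} is then $O(\varepsilon)$ for every $\lambda\le\varepsilon^2/2$. There is no conflict with the logarithmic sample sizes in \cite{ACSW,ACSW2}. Those results use the operator norm, which is sensitive to the worst cell, while the trace norm averages over cells.

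\section{Bandedness of Filter Covariances}\label{sec:banded}

In all proofs we rescale space by $\lambda^{-1}$. The domain becomes a torus of side $L:=\lambda^{-1}$ and volume $V:=\lambda^{-d}$, and the taper radius becomes $R:=\ell/\lambda$. Equations \eqref{eq:state}--\eqref{eq:obs} and the Lipschitz bound in \eqref{eq:local} then hold with $\lambda=1$. Squared $L^2$ norms, squared $H^1$ norms, and norms of covariance operators are all multiplied by $V$. In particular,
\begin{equation}\label{eq:size}
\E\|u_t\|_{H^1}^2+\E\|f_t(u_t)\|^2+\E\|h_t(u_t)\|^2+\E\|\Phi_t(u_t)\|^2\lesssim V .
\end{equation}
We complete all $\sigma$-fields, use jointly measurable versions of conditional expectations, and often omit the time index. In the proof of Theorem \ref{thm:banded}, every implicit constant is polynomial in $\Lambda$, $M$, and $1/\gamma$.

Fix a window $[s,s+T]$ and a partition of the torus into nonempty Borel sets $S_1=S$ and $S_2=S^c$. Define the boundary layer and the cost of the cut by
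\begin{equation}\label{eq:cost}
\Gamma:=S_1^{+2\Lambda}\cap S_2^{+2\Lambda},\qquad
\mathcal E(S):=\|u_s\|^2+\int_s^{s+T}\big(\|u_t\|^2_{H^1(\Gamma)}+\|r_t\|^2\big)dt .
\end{equation}
Subsection \ref{ssec:cut} constructs the two simulations, Subsection \ref{ssec:info} proves an information bound, and Subsection \ref{ssec:proof1} deduces the theorem.

\subsection{Decoupling the Dynamics}\label{ssec:cut}

Put $\LL:=\Delta-I$ and $b_t(v):=f_t(v)+v$, so that $du=(\LL u+b(u)+r)dt+GdW$. The map $b$ has range $\Lambda$ and Lipschitz constant at most $2\Lambda$. For $j=1,2$, let
\[
\chi_j(x):=\min\big\{1,(\dist(x,S_j^c)-1)_+\big\}.
\]
This cutoff is $1$-Lipschitz and vanishes outside $S_j$. Since $g$ is supported in the unit ball,
\begin{equation}\label{eq:support}
\chi_jG=\chi_jG\one_{S_j}.
\end{equation}

We use the following standard fact. Suppose that $\mathcal N(t,\cdot):H^1\to L^2$ is uniformly Lipschitz, $\mathcal N(\cdot,0)\in L^2_tL^2$, $F\in L^2_tH^{-1}$, and $z_s\in L^2$. Then
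\begin{equation}\label{eq:pde}
\partial_tz=\LL z+\mathcal N(t,z)+F
\end{equation}
has a unique solution in $C_tL^2\cap L^2_tH^1$. It satisfies the energy identity and depends measurably and causally on the data. This follows from the linear theory \cite{LM} by Picard iteration in $L^2_tH^1$ with an exponential weight in time.

\begin{lemma}\label{lem:cut}
For $j=1,2$ there are adapted processes $v^j$ and $a^j$ on $[s,s+T]$ such that $a^j$ vanishes outside $S_j$,
\begin{equation}\label{eq:cut}
dv^j=\big(\LL v^j+\chi_j\,b(v^j)\big)dt+\chi_jG\,(dW+a^jdt),\qquad v^j_s=0,
\end{equation}
and, almost surely,
\begin{equation}\label{eq:cutbound}
\int_s^{s+T}\Big(\|a^j\|^2+\|u-v^j\|^2_{H^1(S_j^{+\Lambda})}\Big)dt\lesssim\mathcal E(S).
\end{equation}
\end{lemma}

\begin{proof}
Write $\chi=\chi_j$. The function $1-\chi$ vanishes at distance more than $2$ from $S_j^c$. Hence
\begin{equation}\label{eq:layer}
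\|(1-\chi)u\|_{H^1(S_j^{+\Lambda})}\le2\|u\|_{H^1(\Gamma)}.
\end{equation}
Define
\[
F:=\chi\Delta u-\Delta(\chi u)+\chi\big(b(u)-b(\chi u)\big)+\chi r .
\]
For $\psi\in H^1$ we have $\langle\chi\Delta u-\Delta(\chi u),\psi\rangle=\langle u\nabla\chi,\nabla\psi\rangle-\langle\nabla u,\psi\nabla\chi\rangle$, and $\nabla\chi$ is supported in $\Gamma$. Together with \eqref{eq:layer} and the locality of $b$, this gives
\begin{equation}\label{eq:F}
\|F\|_{H^{-1}}\le5\Lambda\|u\|_{H^1(\Gamma)}+\|r\|.
\end{equation}
Set $\kappa:=4\Lambda^2/\gamma^2$. Let $w$ be the pathwise solution of
\begin{equation}\label{eq:w}
\partial_tw=\LL w+\chi\big(b(\chi u)-b(\chi u-w)\big)-\kappa\chi GG^*(\chi w)+F,\qquad w_s=\chi u_s,
\end{equation}
which is of the form \eqref{eq:pde}. Put $v^j:=\chi u-w$ and $a^j:=\kappa G^*(\chi w)$. By \eqref{eq:support}, $a^j$ vanishes outside $S_j$. Multiplying the state equation by $\chi$ and subtracting \eqref{eq:w} gives \eqref{eq:cut}.

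It remains to bound $w$. The energy identity yields
\[
\frac12\frac d{dt}\|w\|^2+\|w\|_{H^1}^2+\kappa\|G^*(\chi w)\|^2\le2\Lambda\|\chi w\|\,\|w\|_{H^1}+\|F\|_{H^{-1}}\|w\|_{H^1}.
\]
Split $\chi w$ into frequencies below and above $16\Lambda$. Assumption \ref{ass:main}\,(ii) and the bound $\|\nabla(\chi w)\|\le2\|w\|_{H^1}$ give
\[
\|\chi w\|\le\gamma^{-1}\|G^*(\chi w)\|+(8\Lambda)^{-1}\|w\|_{H^1}.
\]
By Young's inequality, $2\Lambda\|\chi w\|\|w\|_{H^1}\le\kappa\|G^*(\chi w)\|^2+\frac12\|w\|_{H^1}^2$. Therefore
\[
\frac12\frac d{dt}\|w\|^2+\frac14\|w\|_{H^1}^2\le\|F\|_{H^{-1}}^2,
\]
and \eqref{eq:F} implies $\int_s^{s+T}\|w\|_{H^1}^2dt\lesssim\mathcal E(S)$. Finally, $\|a^j\|\le\kappa\|g\|_{L^1}\|w\|$ and $u-v^j=(1-\chi)u+w$. Thus \eqref{eq:cutbound} follows from \eqref{eq:layer}.
\end{proof}

\subsection{An Information Bound}\label{ssec:info}

We identify a cylindrical process with its sequence of coordinates in an orthonormal basis. Let $\WW$ denote the law of a sequence of independent Brownian motions on $[s,s+T]$ started at zero.

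\begin{lemma}\label{lem:entropy}
Let $W'$ be a cylindrical Wiener process for some filtration, with $W'_s=0$. Let $\Xi$ be a Polish-valued variable that is measurable at time $s$. Let $\beta$ be progressively measurable with $\E\int_s^{s+T}\|\beta_t\|^2dt<\infty$, and set $X_t:=W'_t+\int_s^t\beta$. Then
\[
\KL(P_{\Xi,X}\,\|\,P_\Xi\otimes\WW)=\frac12\int_s^{s+T}\E\big\|\E[\beta_t\mid\Xi,X_{[s,t]}]\big\|^2dt\le\frac12\int_s^{s+T}\E\|\beta_t\|^2dt .
\]
\end{lemma}

\begin{proof}
For finitely many coordinates this is the classical consequence of the innovation representation and the likelihood formula for processes of diffusion type \cite[Chapter 7]{LS}, applied conditionally on $\Xi$. Apply it to the first $n$ coordinates and let $n\to\infty$. The left side converges because relative entropy is continuous along increasing $\sigma$-fields. The middle term converges by martingale convergence and dominated convergence.
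\end{proof}

The next result is the key step. It says that revealing the simulation on one side of the cut barely changes the conditional mean of the observed field on the other side.

\begin{proposition}\label{prop:screen}
Let $H_t:=\one_{S_2}h_t(u_t)$. There are $\sigma$-fields $\GG_t\supset\YY_t$, $s\le t\le s+T$, such that $v^1_t$ is $\GG_t$-measurable and
\[
\int_s^{s+T}\E\big\|\E[H_t\mid\GG_t]-\E[H_t\mid\YY_t]\big\|^2dt\lesssim\E\,\mathcal E(S).
\]
\end{proposition}

\begin{proof}
Let $\Xi$ be a Polish-valued variable that generates $\YY_s$. Put $e:=\sum_j\one_{S_j}(h(u)-h(v^j))$ and define
\[
\widetilde W_t:=W_t-W_s+\int_s^t(a^1+a^2),\qquad\widetilde B_t:=B_t-B_s+\int_s^te,\qquad U^j:=\one_{S_j}(\widetilde W,\widetilde B).
\]
By Lemma \ref{lem:entropy}, the locality of $h$, and \eqref{eq:cutbound},
\begin{equation}\label{eq:KL1}
\KL\big(P_{\Xi,U^1,U^2}\,\|\,P_\Xi\otimes\WW\otimes\WW\big)\lesssim\E\,\mathcal E(S)<\infty .
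\end{equation}

We claim that $v^j$ is a causal measurable function of $U^j$ alone. The operator $\chi_jG$ is Hilbert--Schmidt from $L^2$ to $H^1$. By \eqref{eq:support}, $\zeta:=\chi_jG\widetilde W$ is therefore a series in the coordinates of $U^j$. This series converges in $C_tH^1$ almost surely under $\WW$, hence also under $P_{U^j}\ll\WW$. By \eqref{eq:cut}, $z:=v^j-\zeta$ solves
\[
\partial_tz=\LL z+\chi_jb(z+\zeta)+\LL\zeta,\qquad z_s=0.
\]
This is of the form \eqref{eq:pde}, and the claim follows. The observations in $S_j$ satisfy
\[
Y^j_t:=\one_{S_j}(Y_t-Y_s)=\int_s^t\one_{S_j}h(v^j)+\one_{S_j}\widetilde B_t,
\]
so $Y^j=\Theta^j(U^j)$ for a causal measurable map $\Theta^j$. Set
\[
\GG_t:=\sigma\big(\Xi,U^1_{[s,t]},Y^2_{[s,t]}\big),\qquad\YY^2_t:=\sigma\big(Y^2_{[s,t]}\big).
\]
Then $v_t^1$ is $\GG_t$-measurable, and $\YY^2_t\subset\YY_t\subset\GG_t$.

For any probability measure $\nu$, the chain rule for relative entropy gives
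\begin{equation}\label{eq:chain}
\KL\big(P_{\Xi,U^1,Y^2}\,\|\,P_\Xi\otimes\WW\otimes\nu\big)=\mathcal I+\KL(P_{Y^2}\,\|\,\nu),
\end{equation}
where $\mathcal I:=\KL(P_{\Xi,U^1,Y^2}\,\|\,P_\Xi\otimes\WW\otimes P_{Y^2})$. We use this identity twice.

First let $\nu$ be the image of $\WW$ under $\Theta^2$. The data processing inequality and \eqref{eq:KL1} bound the left side of \eqref{eq:chain}, so $\mathcal I\lesssim\E\,\mathcal E(S)$.

Next let $\nu=\WW$. The process $(U^1,Y^2)$ is a Wiener process plus a drift, and the drift of $Y^2$ is $H$. By Lemma \ref{lem:entropy}, the left side of \eqref{eq:chain} is at least $\frac12\int\E\|\E[H_t|\GG_t]\|^2dt$, while $\KL(P_{Y^2}\|\WW)=\frac12\int\E\|\E[H_t|\YY_t^2]\|^2dt$. Consequently,
\[
\int_s^{s+T}\Big(\E\|\E[H_t\mid\GG_t]\|^2-\E\|\E[H_t\mid\YY^2_t]\|^2\Big)dt\le2\mathcal I .
\]
Since $\YY^2_t\subset\YY_t\subset\GG_t$, the integrand is at least $\E\|\E[H_t|\GG_t]-\E[H_t|\YY_t]\|^2$.
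\end{proof}

\subsection{Proof of Theorem \ref{thm:banded}}\label{ssec:proof1}

We first bound commutators $[\phi,K]:=\phi K-K\phi$, and then write the tapering error in terms of them.

\begin{proposition}\label{prop:comm}
Let $\phi$ be a real function on the torus with $|\phi|\le1$ and Lipschitz constant $\mathrm{Lip}(\phi)$. Then
\[
\E_{s,T}\big\|[\phi,\CC_t^\Phi]\big\|_{\Tr}\lesssim V\Big(\mathrm{Lip}(\phi)+\frac1T+\frac{\E_{s,T}\|r_t\|^2}{V}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Consider first a partition $S_1=S$, $S_2=S^c$. Put $X:=\one_{S_1}\Phi(u)$ and $X':=\one_{S_1}\Phi(v^1)$. Let $H^\GG$ and $H^\YY$ be the two conditional expectations in Proposition \ref{prop:screen}. Since $X'$ is $\GG_t$-measurable and $\YY_t\subset\GG_t$, we have $\E[X'\otimes(H-H^\GG)\mid\YY_t]=0$ for almost every $t$. Hence
\[
\one_{S_1}\CC_t^\Phi\one_{S_2}=\E\big[(X-X')\otimes(H-H^\GG)\mid\YY_t\big]+\E\big[X\otimes(H^\GG-H^\YY)\mid\YY_t\big].
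\]
Each term has one small factor. Indeed, $\E_{s,T}\|X-X'\|^2$ and $\E_{s,T}\|H^\GG-H^\YY\|^2$ are both $\lesssim\E\,\mathcal E(S)/T$, by \eqref{eq:cutbound} and Proposition \ref{prop:screen}. The other two factors have mean square $\lesssim V$ by \eqref{eq:size}. Use $\|x\otimes y\|_{\Tr}=\|x\|\|y\|$ and Cauchy--Schwarz, and then exchange the roles of $S$ and $S^c$. Since $[\one_S,K]=\one_SK\one_{S^c}-\one_{S^c}K\one_S$, we obtain
\begin{equation}\label{eq:setcomm}
\E_{s,T}\big\|[\one_S,\CC_t^\Phi]\big\|_{\Tr}\lesssim\big(V\,\E\,\mathcal E(S)/T\big)^{1/2}.
\end{equation}
This also holds, trivially, if $S$ or $S^c$ is empty.

Now take $S_\theta:=\{\phi>\theta\}$, so that $\phi=-1+\int_{-1}^1\one_{S_\theta}d\theta$. The boundary layer of $S_\theta$ is contained in $\{|\phi-\theta|\le2\Lambda\,\mathrm{Lip}(\phi)\}$. Thus each point belongs to it for a set of $\theta$ of measure at most $4\Lambda\,\mathrm{Lip}(\phi)$. By Fubini's theorem and \eqref{eq:size},
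\[
\frac1T\int_{-1}^1\E\,\mathcal E(S_\theta)\,d\theta\lesssim\frac VT+V\,\mathrm{Lip}(\phi)+\E_{s,T}\|r_t\|^2 .
\]
Integrate \eqref{eq:setcomm} over $\theta$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:banded}]
Since $R\le L/2$, the function $\tau(\cdot/R)$ is $C^2$ and positive definite on the torus. Write it as $\sum_\xi\mu_\xi e_\xi$, where $e_\xi(x)=e^{i\xi\cdot x}$ and $\xi\in(2\pi/L)\mathbb Z^d$. Then
\[
\mu_\xi\ge0,\qquad\sum_\xi\mu_\xi=1,\qquad\sum_\xi\mu_\xi|\xi|^2=-\frac{\Delta\tau(0)}{R^2}.
\]
In particular, $\sum_\xi\mu_\xi|\xi|\lesssim1/R$. For every trace-class operator $K$,
\begin{equation}\label{eq:bochner}
\tau_R\circ K=\sum_\xi\mu_\xi\,e_\xi Ke_{-\xi},\qquad\text{so}\qquad\|K-\tau_R\circ K\|_{\Tr}\le\sum_\xi\mu_\xi\|[e_\xi,K]\|_{\Tr}.
\end{equation}
Apply Proposition \ref{prop:comm} to the real and imaginary parts of $e_\xi$, which are $|\xi|$-Lipschitz. Jensen's inequality in $\xi$ and division by $V$ give \eqref{eq:banded}.
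\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
For $n\ge1$ put $\mathsf k_n:=\mathsf k\one_{\{|z|\le n\}}$, and let $\pi_n$ be the projection onto the Euclidean ball of radius $n$. Define $f^n(v):=\mathsf P(\pi_n(v,\nabla v,\mathsf k_n*v))$. Then $u$ solves the state equation with drift $f^n$ and residual $r^n:=f(u)-f^n(u)$. Assumption \ref{ass:main} holds with constants $\Lambda_n$ and $1/\gamma_n$ that grow at most polynomially in $n$.

Let $X:=(u,\nabla u,\mathsf k*u)$ and $X_n:=(u,\nabla u,\mathsf k_n*u)$. Pointwise,
\[
|r^n|\le C(1+|X|+|X_n|)^{\deg\mathsf P}\big(|X-X_n|+|X_n|\one_{\{|X_n|>n\}}\big).
\]
The norm $\|\mathsf k-\mathsf k_n\|_{L^1}$ decays faster than every power of $n$. Hence \eqref{eq:allmoments} and the inequalities of Young, H\"older, and Markov give $\E\|r^n\|^2\le C_pVn^{-p}$ for every $p$.

Set $\delta:=\lambda/\ell+1/T$. We may assume $\delta\le1$, because the left side of \eqref{eq:banded} is always bounded by a constant. Theorem \ref{thm:banded} gives the bound $C_pn^{C'}(\delta+n^{-p})^{1/2}$, with $C'$ independent of $p$. Choose $n=\delta^{-1/p}$ and $p$ large.
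\end{proof}

\section{Optimality of the Bandedness Bound}\label{sec:opt}

In this section $g$ is a positive multiple of a $C^2$ Wendland function. Thus $g\ge0$ and $\widehat g(\xi)\asymp(1+|\xi|)^{-\beta}$ with $\beta>d$. We take $u_0=0$, $r=0$, and no initial data.

\begin{proof}[Proof of Theorem \ref{thm:opt}\,(a)]
The model repeatedly creates pairs of equal random bits. It leaves one bit of each pair in place and carries the other away while observing it weakly.

\emph{Step 1: the model.} Fix a smooth function $\psi$ supported in the ball of radius $1/2$, with $\|\psi\|=1$. Normalize $g$ so that $\|G^*\psi\|=1$. Put $A:=(C_1\log R)^{1/2}$. We will choose $C_1$ and $\theta$ large, $\varepsilon$ small, and then $R_0$ large. Let $J$ be a set of points at mutual distance at least $3$, with $|J|\asymp V/A^2$. For $j\in J$ and a displacement $z(t)$, define
\[
\psi_j:=\psi(\cdot-j),\quad\psi_{j,t}:=\psi_j(\cdot-z(t)\mathbf e_1),\quad x_j:=\langle u^1,\psi_j\rangle,\quad y_j:=\langle u^2,\psi_{j,t}\rangle .
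\]
The drift is
\begin{align*}
f^1(u)&:=-u^1+\sum_{j}\big(x_j-\langle u^1,\Delta\psi_j\rangle+p_1(x_j,y_j)\big)\psi_j,\\
f^2(u)&:=-u^2-\dot z\,\partial_1u^2+\sum_{j}\big(y_j-\langle u^2,\Delta\psi_{j,t}\rangle+p_2(x_j,y_j)\big)\psi_{j,t}.
\end{align*}
Testing the state equation against $\psi_j$ and $\psi_{j,t}$ gives
\[
dx_j=p_1(x_j,y_j)dt+d\beta_j,\qquad dy_j=p_2(x_j,y_j)dt+d\beta_j'.
\]
The standard Brownian motions $\beta_j,\beta'_j$ are all independent, because the functions $G^*\psi_j$ have essentially disjoint supports.

Let $p(x):=-x+2\max\{-A,\min\{x,A\}\}$, a $1$-Lipschitz drift with stable points $\pm2A$. The coefficients are periodic in time. Each cycle has three phases, and $z$ is affine in each:
\begin{center}
\begin{tabular}{llll}
phase & duration & $z$ & $(p_1,p_2)$\\\hline
erase & $3R$ & from $3R$ to $0$ & $(-x,\,-y)$\\
write & $\log(\theta A)$ & $0$ & $(x,\,2x-y)$\\
hold & $3R$ & from $0$ to $3R$ & $(p(x),\,p(y))$
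\end{tabular}
\end{center}
During the hold phase we observe $h_t(u):=\rho\sum_jy_j\psi_{j,t}$, where $\rho:=\varepsilon/(\theta A\sqrt R)$. At other times $h_t=0$. The variables $x_j$ and $y_j$ interact only when $z=0$. Hence $f$ and $h$ are $\Lambda$-local with $\Lambda$ depending only on $d$, and Assumption \ref{ass:main}\,(ii) holds.

\emph{Step 2: energy.} Fix $j$ and drop it from the notation. Let $x_\circ$ be the value of $x$ at the start of a cycle, and let $x_*,y_*$ be the values at the end of its write phase. Solving the linear equations gives
\[
x_*=\theta Ae^{-3R}x_\circ+Z.
\]
Here $Z$ is a centered Gaussian variable determined by the increments of $\beta$ in this cycle, with variance between $\theta^2A^2/2$ and $\theta^2A^2$. During the first two phases, $y-x$ is an Ornstein--Uhlenbeck process with unit rate. At time $t$ into the hold phase,
\begin{equation}\label{eq:hold}
x_t=e^{-t}x_*+\int_0^te^{-(t-t')}\big(p(x_{t'})+x_{t'}\big)dt'+n_t,\qquad|p(x)+x|\le2A,
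\end{equation}
where $n$ is an Ornstein--Uhlenbeck process started at zero. The same formula holds for $y$ with a process $n'$. Induction over cycles shows, for large $R_0$, that $\E(x^2+y^2)\le C\theta^2A^2$ at all times and that $\E(|x_*-Z|^2+|y_*-Z|^2)\le C$.

The remainder $u^\perp:=u^1-\sum_jx_j\psi_j$ satisfies, by It\^o's formula,
\[
\frac d{dt}\E\|u^\perp\|^2\le-2\E\|u^\perp\|^2+2\E\Big\langle u^\perp,\sum_jx_j\Delta\psi_j\Big\rangle+CV\le-\E\|u^\perp\|^2+C\theta^2V .
\]
The same computation applies to $u^2$ in the moving frame. Thus $\sup_t\E\|u_t\|^2\le C\theta^2V$, and Lemma \ref{lem:H1} gives Assumption \ref{ass:main}\,(iii).

\emph{Step 3: both variables store the same bit.} Let $\sigma:=\mathrm{sign}(Z)$. Let $\Omega_0$ be the event on which $|Z|\ge3A$, $|x_*-Z|+|y_*-Z|\le A$, and $|n|,|n'|\le A/2$ throughout the hold phase. A union bound over unit time intervals gives
\[
\PP(\Omega_0^c)\le C\big(\theta^{-1}+A^{-2}+Re^{-cA^2}\big).
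\]
On $\Omega_0$ we have $\sigma x_*\ge2A$. As long as $\sigma x\ge A$, formula \eqref{eq:hold} reads
\[
\sigma x_t=2A+e^{-t}(\sigma x_*-2A)+\sigma n_t\ge3A/2.
\]
By continuity this holds throughout the phase. Using \eqref{eq:hold} also on $\Omega_0^c$, we get
\[
|x_t-2A\sigma|\le e^{-t}(|x_*|+2A)+|n_t|+4A\one_{\Omega_0^c},
\]
and likewise for $y$. Choose $C_1$, $\theta$, and $R_0$ large. Then, for $2R\le t\le3R$, both $x_t/(2A)$ and $y_t/(2A)$ are within $1/100$ of $\sigma$ in $L^2(\PP)$.

\emph{Step 4: the data do not reveal the bit.} Consider a time in the last third of the hold phase, and let $\YY$ be the $\sigma$-field of the data $Y$ up to that time. Form $Y'$ from $Y$ by deleting the contribution of this pair during the current hold phase. The fair sign $\sigma$ is independent of $Y'$. Given $W$, the processes $Y$ and $Y'$ differ by a deterministic shift. Hence
\[
\KL(P_{W,Y}\,\|\,P_{W,Y'})\le\frac{\rho^2}2\int_0^{3R}\E y_t^2\,dt\le C\varepsilon^2 .
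\]
Pinsker's inequality gives $\E|\E[\sigma\mid\YY]|\le C\varepsilon$. For small $\varepsilon$ it follows that $\E\,\mathrm{Var}(\sigma\mid\YY)\ge1/2$. By Step 3 and Cauchy--Schwarz,
\begin{equation}\label{eq:paircov}
\E\,\mathrm{Cov}(x_j,y_j\mid\YY)\ge A^2 .
\end{equation}

\emph{Step 5: conclusion.} At such a time, $2R\le z\le3R\le L/2$, so the supports of $\psi_j$ and $\psi_{j,t}$ are more than $R$ apart. Both families are orthonormal. For every operator $K$ of bandwidth $R$ we therefore have
\[
\|\CC_t^{uh}-K\|_{\Tr}\ge\sum_j\big\langle(\psi_j,0),(\CC_t^{uh}-K)\psi_{j,t}\big\rangle=\rho\sum_j\mathrm{Cov}(x_j,y_j\mid\YY).
\]
By \eqref{eq:paircov}, the expectation of the right side is at least $\rho|J|A^2\asymp V(R\log R)^{-1/2}$. Testing $\CC_t^{uu}-K$ against $(\psi_j,0)$ and $(0,\psi_{j,t})$ gives in the same way the lower bound $|J|A^2\asymp V$. Each cycle lasts at most $7R$ and contains an interval of such times of length $R$. Average in time and divide by $V$.
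\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}\,(b)]
Take $f(v)=-L^{-2}v$ and $h(v)=\partial_1v$, and put $a(\xi):=|\xi|^2+L^{-2}$. Since $d\ge3$,
\[
\E\|u_t\|_{H^1}^2\le\sum_\xi\frac{(1+|\xi|^2)\,\widehat g(\xi)^2}{2a(\xi)}\lesssim V,
\]
so Assumption \ref{ass:main} holds. The Fourier modes decouple. The conditional variance of mode $\xi$ solves the Riccati equation $\dot P=-2aP+\widehat g^2-\xi_1^2P^2$ with $P_0=0$, and it increases to the positive equilibrium. Hence $\CC_t^{uh}$ converges to the Fourier multiplier $\CC_\infty$ with symbol
\[
\mathfrak m_L(\xi)=\frac{-i\xi_1\widehat g^2}{a+\sqrt{a^2+\xi_1^2\widehat g^2}},\qquad|\mathfrak m_L|\le\widehat g\le\widehat g(0).
\]
The convergence is in operator norm because $\widehat g$ vanishes at infinity. At $\xi_\pm:=\pm2\pi\mathbf e_1/L$ we have $\mathfrak m_L(\xi_\pm)\to\mp i\widehat g(0)$ as $L\to\infty$.

Let $K$ have bandwidth $R$ and put $\psi_\pm:=V^{-1/2}e_{\xi_\pm}$. Partition the torus into equal cubes of side in $(R,2R]$. Then $K$ couples only neighboring cubes. On two neighboring cubes, $\psi_+/\psi_-$ is within $CR/L$ of a constant of modulus one. Summing over such pairs gives
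\[
|\langle\psi_+,K\psi_+\rangle-\langle\psi_-,K\psi_-\rangle|\le C\ell\,\|K\|.
\]
Suppose that $\|\CC_\infty-K\|<\frac12\|\CC_\infty\|$. Then $\|K\|\le2\widehat g(0)$, while the left side is at least $\widehat g(0)/2$ for large $L$. This is impossible if $\lambda\le\ell\le c$ and $c$ is small.

Finally, the kernel of $\CC_\infty$ is $k_L(x-x')$, where $k_L(z)=V^{-1}\sum_\xi\mathfrak m_L(\xi)e^{i\xi\cdot z}$. We must show that $\int|k_L|^q\to\infty$. These Riemann sums are uniformly bounded. They converge pointwise to the inverse Fourier transform $k$ of $\mathfrak m:=\lim_L\mathfrak m_L$. If $\int|k_L|^q$ stayed bounded along a subsequence, Fatou's lemma would give $k\in L^q\cap L^\infty\subset L^1(\R^d)$. Then $\mathfrak m$, which is continuous away from the origin, would extend continuously to it. But its limits along $\pm\mathbf e_1$ are $\mp i\widehat g(0)$, a contradiction.
\end{proof}

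\section{Application in Covariance Estimation and Ensemble Kalman Updates}\label{sec:appl}

\begin{proof}[Proof of Theorem \ref{thm:est}\,(a)]
Put $\mathcal D:=\widehat\CC_t^\Phi-\CC_t^\Phi$ and $\delta:=(R^d/N)^{1/(d+2)}$. By Theorem \ref{thm:banded}, it suffices to show that $\E\|\tau_R\circ\mathcal D\|_{\Tr}\lesssim\delta V$ for each $t$. By \eqref{eq:bochner}, tapering does not increase the trace norm. Since $\E\|\mathcal D\|_{\Tr}\lesssim V$, we may assume $\delta\le1$.

Partition the torus into equal cubes $Q$ of side in $(R,2R]$, and write $Q\sim Q'$ if their closures meet. The taper vanishes on all other pairs of cubes, so
\[
\|\tau_R\circ\mathcal D\|_{\Tr}\le\sum_{Q\sim Q'}\|\one_Q\mathcal D\one_{Q'}\|_{\Tr}.
\]
Fix a pair, and put $X:=\one_Q\Phi(u_t)$ and $H:=\one_{Q'}h(u_t)$. Let $\Pi$ be the projection that averages over subcubes of $Q$ of side comparable to $\delta$. Its rank is $\lesssim(R/\delta)^d=N\delta^2$. The Poincar\'e inequality gives $\|X-\Pi X\|\lesssim\delta\|\nabla\Phi(u_t)\|_{L^2(Q)}$.

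Given $\YY_t$, the operator $\one_Q\widehat\CC_t^\Phi\one_{Q'}$ is a $U$-statistic with kernel $\frac12(X_1-X_2)\otimes(H_1-H_2)$ and mean $\one_Q\CC_t^\Phi\one_{Q'}$. Its variance is at most $2/N$ times that of the kernel. Hence
\[
\E\|\Pi\one_Q\mathcal D\one_{Q'}\|_{\Tr}\le\big(\mathrm{rank}(\Pi)\,\E\|\one_Q\mathcal D\one_{Q'}\|_{\mathrm{HS}}^2\big)^{1/2}\lesssim\delta\big(\E\|X\|^4+\E\|H\|^4\big)^{1/2}.
\]
The triangle inequality applied to the same $U$-statistic and to its mean gives
\[
\E\|(I-\Pi)\one_Q\mathcal D\one_{Q'}\|_{\Tr}\lesssim\delta\,\E\big(\|\nabla\Phi(u_t)\|_{L^2(Q)}^2+\|H\|^2\big).
\]
Summed over pairs, the second bound is $\lesssim\delta V$. For the first, use $\|X\|^4\lesssim R^d\int_Q|\Phi(u_t)|^4$ and the analogous bound for $H$. There are $\lesssim V/R^d$ pairs, so Cauchy--Schwarz bounds the sum by a constant times $\delta(V/R^d)^{1/2}(R^dV)^{1/2}=\delta V$.
\end{proof}

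\begin{proof}[Proof of Theorem \ref{thm:est}\,(b)]
Let $\mathcal A$ be the $\YY_t$-measurable affine space through the filter mean spanned by the top $N$ eigenfunctions of $\CC_t^{hh}$. The sample covariance has rank at most $N$. Its trace-norm error is therefore at least the sum of the remaining eigenvalues, which equals $\E[\dist(u_t,\mathcal A)^2\mid\YY_t]$. We show that recent model noise keeps $u_t$ away from $\mathcal A$.

Let $\Pi$ project onto the Fourier modes with $|\xi|\le1$, and let $n\asymp V$ be its rank. If $c$ is small, the condition $2\le N\le cV$ ensures that $n$ is large and $N\le n/2$. For a small constant $\delta\in(0,1)$, write
\[
\Pi u_t=\Pi u_{t-\delta}+Z+Z',\qquad Z:=\Pi G(W_t-W_{t-\delta}),\qquad Z':=\int_{t-\delta}^t\Pi\big(\Delta u+f(u)\big).
\]
By \eqref{eq:size}, $\E\|Z'\|^2\lesssim\delta^2V$. The Gaussian vector $Z$ is independent of $\mathcal F_{t-\delta}$ and has covariance at least $\gamma^2\delta I_n$. With $\mathcal A':=\Pi\mathcal A-\Pi u_{t-\delta}$, we have
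\[
\dist(u_t,\mathcal A)\ge\dist(Z,\mathcal A')-\|Z'\|.
\]

Let $\Xi$ consist of the data up to time $t-\delta$, the state $u_{t-\delta}$, and the increments of $W$ on $[t-\delta,t]$. It determines $u$ on this interval and is independent of the increments of $B$ there. Let $P$ be the joint law of $\Xi$ and the increments of $Y$ on this interval, and let $P':=P_\Xi\otimes\WW$. Lemma \ref{lem:entropy} gives $\KL(P\|P')\lesssim\delta V$.

Under $P'$, the vector $Z$ is independent of $\mathcal A'$, which has codimension at least $n/2$. Let $\Omega_1:=\{\dist(Z,\mathcal A')^2\le\gamma^2\delta n/8\}$. Anderson's inequality and the lower tail bound for a chi-squared variable give $P'(\Omega_1)\le e^{-c'n}$ for an absolute constant $c'>0$. The entropy inequality then yields
\[
P(\Omega_1)\le\frac{\KL(P\|P')+\log2}{c'n}\le\frac14
\]
for $\delta$ small and $n$ large. By Markov's inequality, $\PP(\|Z'\|^2>\gamma^2\delta n/32)\le1/4$ for $\delta$ small. Hence $\dist(u_t,\mathcal A)^2\ge\gamma^2\delta n/32\gtrsim V$ with probability at least $1/2$.
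\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}\,(c)]
After rescaling, $\KK(\CC)=\CC(\CC+I)^{-1}$. Put $\CC:=\CC_t^{hh}$ and $\CC':=\tau_R\circ\widehat\CC_t^{hh}$. The latter is positive semi-definite by \eqref{eq:bochner}. Write $\KK$ and $\KK'$ for the two gains. For a Hilbert--Schmidt operator $K$, define
\[
\mathcal J_\CC(K):=\Tr\big[(I-K)\CC(I-K)^*\big]+\|K\|_{\mathrm{HS}}^2.
\]
Completing the square gives $\mathcal J_\CC(K)-\mathcal J_\CC(\KK)=\Tr[(K-\KK)(\CC+I)(K-\KK)^*]$.

Given $\YY_t$ and $u^{(1)},\dots,u^{(N)}$, the innovation in the definition of $\upsilon$ has mean zero and covariance $2(\CC+I)$. The conditional mean of $\|\upsilon(\CC')-\upsilon(\CC)\|^2$ is therefore $2(\mathcal J_\CC(\KK')-\mathcal J_\CC(\KK))$. Since $\KK'$ minimizes $\mathcal J_{\CC'}$,
\begin{align*}
\mathcal J_\CC(\KK')-\mathcal J_\CC(\KK)&\le\mathcal J_\CC(\KK')-\mathcal J_{\CC'}(\KK')+\mathcal J_{\CC'}(\KK)-\mathcal J_\CC(\KK)\\
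&=\Tr\Big[(\CC-\CC')\big((I-\KK')^2-(I-\KK)^2\big)\Big]\le\|\CC-\CC'\|_{\Tr}.
\end{align*}
The last step holds because both squares lie between $0$ and $I$. Now apply part (a).
\end{proof}

\section{Conclusions, Discussion, and Future Directions}\label{sec:concl}

For parabolic systems with local drift, local continuous-time observations, model noise on the low frequencies, and bounded mean energy, the covariances that ensemble Kalman filters localize are approximately banded in time-averaged trace norm. Their lengthscale is set by the range of the interactions, whatever the strength of those interactions. For the cross-covariance, the worst-case tapering error over long windows is $(\lambda/\ell)^{1/2}$ up to a logarithmic factor.

Several questions remain open. Theorem \ref{thm:est} concerns an ideal ensemble and a single update of the observed field. It does not analyze a cycled ensemble Kalman filter or the update of unobserved variables, and we do not claim that the exponent $3d+2$ is optimal. The lower bound in Theorem \ref{thm:opt}\,(a) uses partial observation, so a faster rate may hold for a fully observed state.

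Our proof also uses model noise and continuous-time observations in an essential way. It would be valuable to know what survives for deterministic dynamics, for forecast covariances between widely spaced observation times, and for the Navier--Stokes equations, where the pressure acts over long distances.

\appendix
\section{Moment Bounds}\label{app:A}

We continue to use the rescaled variables of Section \ref{sec:banded}.

\begin{lemma}\label{lem:H1}
Let $r=0$, let Assumption \ref{ass:main}\,(i)--(ii) hold, and suppose that $\E\|u_0\|_{H^1}^2\lesssim V$. If $\sup_t\E\|u_t\|^2\lesssim V$, then $\sup_t\E\|u_t\|_{H^1}^2\lesssim V$. The bound on $\E\|u_t\|^2$ holds in particular if $\|f_t(v)+v\|^2\lesssim V$ for all $t$ and $v$.
\end{lemma}

\begin{proof}
The squared Hilbert--Schmidt norm of $G$ from $L^2$ to $H^1$ is $\lesssim V$. It\^o's formula gives
\[
\frac d{dt}\E\|\nabla u\|^2\le-\E\|\Delta u\|^2+\E\|f(u)\|^2+CV\le-\E\|\nabla u\|^2+C'\big(V+\E\|u\|^2\big).
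\]
The second step uses the Lipschitz bound on $f$ and $\|\nabla u\|^2\le\|u\|\|\Delta u\|$. Gr\"onwall's lemma proves the first claim. For the second, It\^o's formula gives $\frac d{dt}\E\|u\|^2\le-\E\|u\|^2+CV$.
\end{proof}

The last lemma concerns two scalar models with an arbitrary parameter $\theta>0$. The Allen--Cahn equation has $f(u)=\theta(u-u^3)$. The damped quasi-geostrophic equation has $d=2$ and $f(u)=-u-\theta(\mathsf k*u)\cdot\nabla u$, where $\mathsf k*u=\nabla^\perp(\Delta-I)^{-1}u$. The kernel $\mathsf k$ is integrable and decays exponentially.

\begin{lemma}\label{lem:examples}
For both models, with $u_0=0$ and $g$ a sufficiently smooth Wendland function, \eqref{eq:allmoments} holds.
\end{lemma}

\begin{proof}
After subtracting the stochastic convolution, the maximum principle and parabolic regularity give a global solution that is $C^3$ in space. Let $p\ge4$ be even. We apply It\^o's formula up to stopping times and remove them with Fatou's lemma. Constants may depend on $p$ and $\theta$.

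The drift of $\int u^p$ is at most $p\int u^{p-1}f(u)+C\int u^{p-2}\le-\int u^p+CV$. The transport term does not contribute, because $\mathsf k*u$ is divergence free. Hence $\sup_t\E\int u^p\le CV$.

In both models $|f(u)|\le\mathsf Q\,(1+|\nabla u|)$, where $\mathsf Q:=C(1+|u|^3+|\mathsf k*u|)$ and the last term is omitted for Allen--Cahn. All moments of $\mathsf Q$ per unit volume are bounded. Put $I_p:=\int|\nabla u|^{p-2}|\nabla^2u|^2$. After an integration by parts, the drift of $\int|\nabla u|^p$ is at most
\[
-pI_p+C\int|\nabla u|^{p-2}\big(|\nabla^2u|\,|f(u)|+1\big)\le-I_p+C\int\mathsf Q^2(1+|\nabla u|)^p .
\]
A second integration by parts gives
\[
\int|\nabla u|^{p+1}=-\int u\,\mathrm{div}\big(|\nabla u|^{p-1}\nabla u\big)\le I_p+C\int u^2|\nabla u|^p .
\]
By Young's inequality, the drift is therefore at most $-\int|\nabla u|^p+C\int\mathsf Q^{2(p+1)}$. Gr\"onwall's lemma yields $\sup_t\E\int|\nabla u|^p\le CV$.
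\end{proof}

\end{document}
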